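# An approximation scheme for network pricing and resource allocation with correlated demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multi-period pricing and resource allocation in a network with divisible, multiplicative demand and concave revenue functions. The demand shocks are observed and may be arbitrarily correlated across products and time. Their distribution is accessed through a conditional simulator. Each product may be sold through a ladder of increasing fares, posted at the start of each period. We give a policy that earns a fraction $1-\varepsilon$ of the optimal expected revenue. For fixed $\varepsilon$, its expected running time is polynomial in the numbers of products, resources and periods on any network with bounded demand factor and coefficient of variation. If instead each product uses a bounded number of resources, the time is polynomial in these three numbers, the coefficient of variation and the logarithm of the demand factor. In general it is quasi-polynomial in the same quantities. With only one price per product and period, approximation within some constant factor is NP-hard, even for two periods.

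## 1 Introduction

We consider a firm that sells many products from a shared supply of resources over a finite horizon. In each period it sets prices and booking limits. The demand for a product is a function of its price times a random market size. The leading application is an airline, whose resources are flight legs and whose products are itineraries.

Bertsimas and de Boer (2002) formulate this problem as a dynamic program and make two observations. First, multiplicative uncertainty does not average out as the system grows, so a deterministic model need not become accurate. Second, the state has one coordinate per resource, so the program cannot be solved directly. They turn to heuristics. This leaves open whether the optimal dynamic policy can be approached efficiently.

We show that it can, if each product may be sold through several fare buckets that open in order of increasing price. We also drop the independence across periods on which the dynamic program rests.

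### 1.1 Literature review

**Network revenue management**

Gallego and van Ryzin (1997) prove that deterministic prices are asymptotically optimal under Poisson demand. For multiplicative demand with coefficient of variation $\rho$, the bounds of Bertsimas and de Boer (2002) give a static policy the fraction $1-\rho/2$ of the deterministic value. When products use at most $L$ resources, Ma et al. (2020) obtain the fraction $1/(1+L)$, and Jiang (2023) extends this to Markovian arrivals. Bai et al. (2023) and Li et al. (2024) give asymptotically tight fluid models for particular forms of dependence. Fare ladders under demand uncertainty are studied by Dana (1999).

**Multistage stochastic programming**

Swamy and Shmoys (2012) give approximation schemes for a class of stochastic linear programs with a fixed number of stages. Chen and Goldberg (2018) treat optimal stopping with an arbitrary horizon.

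The closest work is that of Cetin et al. (2025). They study online packing under arbitrary correlation with a conditional simulator. For normalized data and sparse columns they obtain an additive error of $\varepsilon T$ over $T$ periods, by evaluating a gradient method recursively, only where its iterates are needed. Zhang and Jaillet (2025) develop the same idea for convex problems that couple consecutive stages, also with error $\varepsilon T$. We borrow this recursive evaluation. Our guarantee is multiplicative, needs no normalization of fares or resource requirements, and stays polynomial for dense columns when the demand factor and $\rho$ are bounded. On the other hand, their number of simulations per decision does not grow with $T$, and ours does.

**Packing algorithms**

Multiplicative updates for packing problems go back at least to Luby and Nisan (1993). Grigoriadis and Khachiyan (1995) and Koufogiannakis and Young (2014) update primal and dual weights together by sampling. Parnas and Ron (2007) evaluate iterative algorithms locally, at a cost exponential in the number of iterations. Kapralov et al. (2020) reduce this cost for matchings by testing candidates level by level and stopping early. Our sampler uses that device, together with the Bernoulli race of Dughmi et al. (2017).

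### 1.2 Contributions and outline

Our main contribution is Theorem 1. To our knowledge it is the first scheme with a $1-\varepsilon$ guarantee against the optimal dynamic policy in which the horizon and the number of resources are unrestricted and the demand process is an arbitrary simulator of bounded variance. It is polynomial when either the demand factor or the number of resources per product is bounded.

The difficulty is that a multiplicative method needs logarithmically many iterations. If each iteration queried the previous one at polynomially many points, the total cost would not be polynomial. We design a primal-dual iteration whose $k$-th iterate can be sampled exactly with at most $2\cdot 8^k$ expected recursive calls, whatever the network.

Section 2 presents the model and the main theorem. Section 3 develops the algorithm. Section 4 shows that the single-price problem has no approximation scheme unless P = NP, and treats two cases in which ladders are not needed. Section 5 concludes.

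## 2 The Model

### 2.1 Assumptions

There are $n$ products, $m$ resources and $T$ periods. We call a pair $a=(t,i)$ of a period and a product a *market*, and write $t(a)=t$. We assume the following.

1. Demand in market $a$ at price $p$ is $\mu_a(p)Z_a$, where $Z_a\ge0$, $E[Z_a]=1$ and $Var[Z_a]\le\rho^2$. Demand is divisible. Unmet demand is lost and leftover supply is worthless.
2. Let $\bar\mu_a$ be the expected demand at the price that maximizes $p\mu_a(p)$. The firm can induce the expected demand $q\bar\mu_a$ for any *rate* $q\in[0,1]$. The corresponding revenue $r_a(q)$ is continuous, concave and non-decreasing, with $r_a(0)=0$.
3. A scenario $\omega=(\omega_1,\dots,\omega_{T+1})$, with coordinates in Borel spaces, is drawn independently of the firm's actions. At the start of period $t$ the firm knows the *history* $(\omega_1,\dots,\omega_t)$. Each $Z_a$ is a function of the history at time $t(a)+1$.
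4. Given any history, a simulator draws a full scenario from its conditional distribution and reports its market sizes.

Assumption 2 holds for linear, exponential and logit demand. It also covers a fixed fare with partial acceptance of requests, for which $r_a$ is linear.

Assumption 3 allows common shocks, serial dependence and forecast updates of any kind. It does require that past market sizes be observed, even after a sell-out.

We count as one step an arithmetic operation, an elementary random draw, a simulator call, or an evaluation or inversion of $r_a$.

### 2.2 Model formulation

One unit of product $i$ uses $A_{ji}\ge0$ units of resource $j$, whose supply is $c_j>0$. For $a=(t,i)$ let $w_{ja}=A_{ji}\bar\mu_a/c_j$. Each product uses at most $L$ resources, where $1\le L\le m$. The *demand factor* is

$$\Delta=\max\Big\{1,\ \max_j\sum_a w_{ja}\Big\}.$$

The experiments of Bertsimas and de Boer (2002) have $L\le2$, $\rho\le1$ and demand factors up to 4.

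A *ladder* is a non-increasing function $q:(0,\infty)\to[0,1]$. Customers are indexed by $z\in(0,Z_a]$, and customer $z$ is quoted the price for rate $q(z)$. A step function is thus a list of buckets with increasing prices, each opening when the previous one sells out. It can be operated without knowing $Z_a$. Its sales are $\bar\mu_a\int_0^{Z_a}q$ and its total booking limit is $\bar\mu_a\int_0^\infty q$.

A policy chooses each ladder $q_a$ as a measurable function of the history at time $t(a)$. The booking limits of a period must fit within the remaining supply. The problem is

$$\begin{aligned}
J^*=\sup\ & E\Big[\sum_a\int_0^{Z_a}r_a(q_a(z))\,dz\Big]\\
\text{s.t. }&\sum_{t(a)<t}w_{ja}\int_0^{Z_a}q_a+\sum_{t(a)=t}w_{ja}\int_0^\infty q_a\le1\quad\text{a.s., for all }t,j.
\end{aligned}\tag{1}$$

A single price with a booking limit is a ladder with one step. A price below the revenue-maximizing one can be raised to it for the same customers, which earns at least as much and uses no more supply. Hence $J^*$ is at least the value of the dynamic program (7) of Bertsimas and de Boer (2002).

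### 2.3 Main result

**Theorem 1:** Let Assumptions 1–4 hold, let $0<\varepsilon<1$, and put

$$Q=\frac{2(1+\rho^2)}{\varepsilon}\,\min\{\Delta,\ nT(1+\ln\Delta)\}.$$

There is a randomized ladder policy that always satisfies the constraints of (1) and has expected revenue at least $(1-\varepsilon)J^*$. It uses $O(\varepsilon^{-1}\log(Q\Delta))$ prices per market. In every scenario, the expected number of steps needed to compute all its decisions is at most

$$(nmT)^{O(1)}\cdot(QL)^{O\left(\min\{\varepsilon^{-2}\log Q,\ \varepsilon^{-3}L\}\right)},\tag{2}$$

with absolute implied constants.

**Proof:** Given in Section 3.3. ■

For fixed $\varepsilon$, the bound (2) has the following consequences.

- If $\Delta$ and $\rho$ are bounded, it is polynomial in $n,m,T$ for every matrix $A$.
- If $L$ is bounded, it is polynomial in $n,m,T,\rho$ and $\log\Delta$.
- In all cases it is quasi-polynomial in these five quantities.

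If $L$, $\Delta$ and $\rho$ are all bounded, the degree of the polynomial does not depend on $\varepsilon$.

### 2.4 Structural results

We first turn (1) into a linear packing problem. The idea is to cut each ladder into layers and value each layer at its marginal revenue, as in the fare transformation of Fiig et al. (2010). Discard all markets with $r_a(1)=0$, and suppose that some market remains. Let

$$\delta=\frac{\varepsilon}{17},\qquad v=1+\rho^2,\qquad D=\min\{\Delta,nT\},\qquad b=\frac{6v^2D}{\delta}.$$

Let $\mathcal G$ be the set of integer powers of $1-\delta$ in $[(1-\delta)/(b\Delta),\,b]$. For a market $a$, let $q_0=0$, and let $q_1<q_2<\cdots$ be the smallest rates at which $r_a(q)/r_a(1)$ reaches the points of $\mathcal G\cap(0,1]$.

An *option* $e=(a,l,h)$, with $h\in\mathcal G$, adds the layer $d_l=q_l-q_{l-1}$ to the rate of the customers in $(0,h]$. Its period is $t(e)=t(a)$ and its reward is

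$$\big(r_a(q_l)-r_a(q_{l-1})\big)\min\{Z_a,h\}.$$

There are two kinds of rows, each with right-hand side 1.

- A *choice row* $(a,l)$ has coefficient 1 for each option $(a,l,h)$, and 0 for the others.
- A *capacity row* $(t,j)$ is present if some market of period $t$ has $w_{ja}>0$. The coefficient of $e=(a,l,h)$ is $w_{ja}d_l\min\{Z_a,h\}$ if $t(e)<t$, is $w_{ja}d_lh$ if $t(e)=t$, and is 0 otherwise.

The set $O(e)$ of *own rows* of $e$ consists of its choice row and the rows $(t(e),j)$ with $w_{ja}>0$. Thus $|O(e)|\le2L$. These rows involve no later options, and their coefficients are known at time $t(e)$.

Divide the reward and the column of each option by its largest coefficient in an own row, which is a deterministic number. Call the resulting rewards $g_e$ and the resulting matrix $M$. The packing problem is

$$V^*=\sup\ V(x),\qquad V(x)=E\Big[\sum_e g_ex_e\Big],\qquad Mx\le\mathbf 1\ \text{ a.s.},\quad x\ge0,\tag{3}$$

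where $x_e$ is a function of the history at time $t(e)$. Let $N\le nT|\mathcal G|^2$ be the number of options, and let $B=8vDb|\mathcal G|^2$. Then $B\ge48/\delta>800$ and $\log B=O(\log Q)$.

**Theorem 2:**

(i) $V^*\ge(1-3\delta)J^*$. Any feasible $x$ converts, period by period, into a feasible ladder policy with at most $|\mathcal G|$ prices per market and expected revenue at least $V(x)$.

(ii) The entries of $M$ lie in $[0,1]$ and its row sums are at most $B$. Each option has entry 1 in some own row.

(iii) There are explicit constants $G_e\ge g_e$ whose sum $G$ satisfies $G\le BV^*$ and $G_e\ge G/(2N)$.

**Proof:** In the appendix. ■

## 3 The multi-period algorithm

Problem (3) has a variable for every option and every history. We first define an iteration on all these variables at once. We then show how to sample one of them without computing the others.

### 3.1 A primal-dual iteration

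We index rows by $f$, and write $E_t$ for the simulator's expectation given the history at time $t$. Let

$$\kappa=\frac{\delta}{6L},\qquad H=(BL)^{10},\qquad \eta=\frac{\delta}{2W},$$

where $W$, a step size $\theta$ and the number of iterations $K$ follow one of two settings.

| Setting | $W$ | $\theta$ | $K$ |
|---|---|---|---|
| I | $3$ | $\eta/\ln H$ | $\lceil\ln(3B^2)/(\delta\theta)\rceil$ |
| II | $2/\kappa$ | $\eta$ | $\lceil\ln H/(\delta\eta)\rceil$ |

Let $\gamma_e=E_{t(e)}[g_e]$ and $\sigma_f=\sum_{e:\,f\in O(e)}G_e$. The iteration starts from

$$x_e^0=B^{-2},\qquad\lambda_f^0=\frac{\sigma_f}{2LB^2}.$$

Given $x^k$ and $\lambda^k$, let $X^k=Mx^k$ and define

$$\pi_e^k=E_{t(e)}\Big[\sum_fM_{fe}\lambda_f^k\Big],\qquad
\alpha_e^k=\frac{\gamma_e}{\gamma_e+\pi_e^k},\qquad
\beta_e^k=\exp\Big(-\kappa\sum_{f\in O(e)}X_f^k\Big),$$

$$y_e^k=2\alpha_e^k\beta_e^kx_e^k,\qquad Y^k=My^k,\qquad
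\varphi_f^k=\big(1-\exp(-2\eta X_f^k)\big)\frac{Y_f^k}{2X_f^k}.$$

The update is

$$x_e^{k+1}=(1-\theta)x_e^k+\theta y_e^k,\qquad
\lambda_f^{k+1}=(1-\eta)(1+\varphi_f^k)\lambda_f^k+\eta\lambda_f^0.\tag{4}$$

By induction, $x^k>0$ and $\lambda^k\ge\lambda^0>0$, so all denominators are positive. Also, $x_e^k$ and $y_e^k$ depend only on the history at time $t(e)$.

Here $\pi_e^k$ is a bid price. An option grows when its expected reward exceeds this price, unless the factor $\beta$ holds it back because its own rows are crowded. Since $\varphi\approx\eta Y$, a multiplier grows when the load of its row exceeds 1.

Write $\bar x,\bar y,\bar\lambda,\bar\pi$ for the averages over $k=0,\dots,K-1$. Call a row *good* in a scenario if $\lambda_f^k\le H\lambda_f^0$ for all $k\le K$, and *bad* otherwise.

**Theorem 3:** In either setting:

(i) $\bar y_e\le2BL$ for every option and scenario.

(ii) $\sum_f\sigma_fP(f\text{ is bad})\le G/(4B^3L)$.

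(iii) $(M\bar y)_f\le1+4\delta$ whenever $f$ is good.

(iv) $V(\bar y)\ge(1-8\delta)V^*-4G/B^2$.

**Proof:** In the appendix. ■

### 3.2 Sampling the iterates

The algorithm never computes a bid price or a load of the iteration. It only flips coins with biases $\alpha_e^k\beta_e^k$ and $\varphi_f^k$. The procedures below take the current scenario as an implicit argument, and every call uses fresh randomness.

*Screening an option $e$ at level $s$.* With probability $(1-\theta)/(1+\theta)$ the option passes outright. Otherwise it passes if Accept$(e,s)=1$.

*Screening a row $f$ at level $s$.* With probability $1/2$ the row passes outright. Otherwise it passes if Hit$(f,s)=1$.

A candidate screened at several levels takes them in increasing order, and is dropped at its first failure.

**Search$(\nu,k)$**, for weights $\nu_e\ge0$. Generate candidates one at a time, at the points of a Poisson process on $[0,1]$ with rate $(1+\theta)^kB^{-2}\sum_e\nu_e$. Each candidate is an option drawn with probability proportional to $\nu_e$. Screen it at levels $0,\dots,k-1$. Return the first candidate that passes them all, or "none" if no candidate does.

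**Vote$(e,k)$.** Let $u_0=(2-2\eta)^k$, let $u_s=\eta(2-2\eta)^{k-s}$ for $1\le s\le k$, and let $U=\sum_{f,s}\lambda_f^0u_s$. Repeat the following trial until it returns a value. Draw a scenario $\omega'$ given the history at time $t(e)$, and take one of two branches.

- The first branch has probability $G_e/(G_e+U)$. Return 1 with probability $g_e(\omega')/G_e$.
- In the second branch, draw $(f,s)$ with probability $\lambda_f^0u_s/U$ and keep it with probability $M_{fe}(\omega')$. If it is kept, screen $f$ in scenario $\omega'$ at levels $s,\dots,k-1$. Return 0 if it passes them all.

**Accept$(e,k)$.** Let $\nu_{e'}=\kappa\sum_{f\in O(e)}M_{fe'}$. Return 1 if Vote$(e,k)=1$ and Search$(\nu,k)$ returns "none". Otherwise return 0.

**Hit$(f,k)$.** Run Search$(\nu,k)$ with $\nu_e=2\eta M_{fe}$. If it returns an option $e$, return Accept$(e,k)$. Otherwise return 0.

**Theorem 4:** In every scenario, Accept$(e,k)$ returns 1 with probability $\alpha_e^k\beta_e^k$, and Hit$(f,k)$ returns 1 with probability $\varphi_f^k$. Accept$(e,k)$ reads the current scenario only through its history at time $t(e)$. Either procedure generates at most $2\cdot8^k$ calls to Accept and Hit in expectation, and takes $2^{O(k)}(nmTB)^{O(1)}$ expected steps.

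**Proof:** In the appendix. ■

The cost bound comes from early stopping. Many candidates may enter the cheap low levels. But each has probability at least $1/2$ of passing any level, and the first survivor ends the search. Few candidates therefore reach the expensive high levels.

### 3.3 The policy

At the start of period $t$, the policy estimates $\bar y_e$ for every option of that period. To draw one sample, choose $k$ uniformly from $\{0,\dots,K-1\}$ and screen $e$ at levels $0,\dots,k-1$. If it passes them all and Accept$(e,k)=1$, record $2(1+\theta)^kB^{-2}$. Otherwise record 0.

Let $\hat y_e$ be the mean of $\lceil4^KH^2\rceil$ such samples. Keeping the estimates from earlier periods, set

$$x_e=\begin{cases}\hat y_e/(1+5\delta)&\text{if }(M\hat y)_f\le1+5\delta\text{ for all }f\in O(e),\\0&\text{otherwise.}\end{cases}\tag{5}$$

The policy posts the ladders that Theorem 2(i) associates with $x$.

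**Proof of Theorem 1:** We first check feasibility. Rule (5) enforces every choice row. It also enforces the capacity row $(t,j)$ whenever some option of period $t$ in that row is used. If none is used, the load of the row consists of past sales. It is then zero or at most the load of the preceding row of resource $j$, and so at most 1 by induction.

By Theorem 4 and (4), option $e$ passes levels $0,\dots,k-1$ with probability $B^2x_e^k/(1+\theta)^k$. Each sample therefore has mean $\bar y_e$. It lies in $[0,2^K]$, so

$$E\big[\,|\hat y_e-\bar y_e|\ \big|\ \omega\big]\le1/H.$$

Call a row *misestimated* if $(M\hat y)_f>(M\bar y)_f+\delta$. By Markov's inequality this has probability at most $B/(\delta H)\le B^2/H$. Since $\sum_f\sigma_f\le2LG$, Theorem 3(ii) gives

$$\sum_f\sigma_fP(f\text{ is bad or misestimated})\le\frac{G}{2B^3L}.$$

By Theorem 3(iii), the first case of (5) applies unless some own row of $e$ is bad or misestimated. Given the history at time $t(e)$, the decision $x_e$ is independent of the future, so $V(x)=E\sum_e\gamma_ex_e$. Using $\gamma_e\le G_e$ and Theorem 3(i) and (iv),

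$$(1+5\delta)V(x)\ge V(\bar y)-\frac GH-2BL\cdot\frac{G}{2B^3L}\ge(1-8\delta)V^*-\frac{6G}{B^2}\ge(1-9\delta)V^*.$$

Thus $V(x)\ge(1-14\delta)V^*\ge(1-17\delta)J^*=(1-\varepsilon)J^*$. The number of prices per market is at most $|\mathcal G|=O(\varepsilon^{-1}\log(Q\Delta))$.

Since $B\le H\le \exp(K)$, Theorem 4 bounds the total expected work by $(nmT)^{O(1)}2^{O(K)}$. Setting I has $K=O(\varepsilon^{-2}\log Q\,\log(QL))$ and Setting II has $K=O(\varepsilon^{-3}L\log(QL))$. Choosing the smaller gives (2). ■

## 4 The role of inventory control

Ladders make Problem (1) convex. With one price and one booking limit per market, no result like Theorem 1 should be expected, even when all three parameters are small.

**Theorem 5:** Restrict (1) to ladders with one step. There is an $\varepsilon_0>0$ such that approximating the optimal value within a factor $1-\varepsilon_0$ is NP-hard. This holds with $T=2$, $L=4$, $\Delta<2$ and $\rho^2=1/3$, with linear demand and independent uniform shocks in the first period, and deterministic demand at a fixed fare in the second.

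**Proof:** In the appendix. ■

The hardness comes from committing to one price before the market size is known. When the firm sees demand before it acts, our scheme needs no ladders. It then also applies to indivisible requests, by the standard randomized rounding that Cetin et al. (2025) use as well.

**Theorem 6:**

(i) If each $Z_a$ is known at the start of period $t(a)$, Theorem 1 holds with one price per market.

(ii) Suppose that fares are fixed, that $A$ is a 0–1 matrix, and that each period brings at most one unit request, which is seen and then accepted or rejected. Let the requests follow any process satisfying Assumptions 3 and 4. Suppose that each market has a known request probability that is either 0 or at least $\mu_{\min}$, and that each $c_j$ is an integer with $c_j\ge2\varepsilon^{-2}\ln(L/\varepsilon)$. Then a fraction $1-3\varepsilon$ of the optimal expected revenue can be earned in an expected number of steps at most

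$$(nmT)^{O(1)}\Big(\frac{2TL}{\varepsilon\mu_{\min}}\Big)^{O(L/\varepsilon^3)}.$$

**Proof:** In the appendix. ■

## 5 Conclusions

With fare ladders and a conditional simulator, network pricing under multiplicative demand can be approximated to any fixed relative accuracy, whatever the dependence among the shocks. For bounded demand variability, the time is polynomial if either the demand factor or the number of resources per product is bounded. With a single price per period, approximation is already NP-hard for two periods.

When both parameters are unbounded we have proved only a quasi-polynomial bound, and we do not know whether a polynomial one holds. The exponents in (2) are large, and we make no claim about practical performance. Censored observations and cross-price effects lie outside the model.

## APPENDIX

**Proof of Theorem 2:** Let $w_a=\max_jw_{ja}$, $\hat q_a=\min\{1,1/w_a\}$ and $R=\sum_ar_a(\hat q_a)$. Since $\hat q_a\ge1/\Delta$, concavity gives $r_a(1)\le\Delta r_a(\hat q_a)$.

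We have $\sum_aw_{ja}\hat q_a\le D$, so the static policy with rate $\hat q_a/D$ on $(0,1]$ is feasible. By the Cauchy–Schwarz inequality,

$$1=(E Z_a)^2\le E[\min\{Z_a,1\}]\,E[Z_a\max\{Z_a,1\}]\le2v\,E[\min\{Z_a,1\}].$$

Together with $r_a(\hat q_a/D)\ge r_a(\hat q_a)/D$, this yields

$$R\le2vDJ^*.\tag{6}$$

*(i)* We work with the unscaled options. Take a feasible policy and modify each ladder in three steps. None of them increases sales or booking limits.

First, set the rate to zero beyond $z=b$. Feasibility gives $w_azq_a(z)\le1$, so $q_a(z)\le\hat q_a$ for $z\ge1$. The expected loss is at most $r_a(\hat q_a)E(Z_a-b)^+\le v\,r_a(\hat q_a)/b$.

Second, round each rate down to some $q_l$. The ladder becomes a sum of layers with lengths $h_l\le b$, and its revenue is $\sum_l(r_a(q_l)-r_a(q_{l-1}))\min\{Z_a,h_l\}$.

Third, round each $h_l$ down to $\mathcal G\cup\{0\}$. This selects at most one option per layer, and so gives a feasible solution of (3).

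Rounding a number $u\in[0,b]$ down to $\mathcal G\cup\{0\}$ leaves at least $(1-\delta)u-1/(b\Delta)$. Each of the last two steps therefore loses at most a fraction $\delta$ of the expected revenue, plus $r_a(1)/(b\Delta)\le r_a(\hat q_a)/b$. By (6),

$$V^*\ge(1-2\delta)J^*-3vR/b\ge(1-3\delta)J^*.$$

Conversely, given a feasible $x$, let $\zeta_l(z)=\sum_{h\ge z}x_{(a,l,h)}\in[0,1]$ and $q_a(z)=\sum_ld_l\zeta_l(z)$. This is a ladder with at most $|\mathcal G|$ steps. Its sales and booking limit are those counted in the capacity rows. A constraint of (1) that has no row is trivial or implied by the preceding row of the same resource.

The slopes $(r_a(q_l)-r_a(q_{l-1}))/d_l$ are non-increasing in $l$. Hence $\sum_l(r_a(q_l)-r_a(q_{l-1}))\zeta_l(z)$ is at most the piecewise linear interpolant of $r_a$ at $q_a(z)$, which is at most $r_a(q_a(z))$. Integrating over $(0,Z_a]$ proves the revenue claim.

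*(ii)* The coefficient of an option in a later capacity row is at most its coefficient in its own row for the same resource. So all scaled entries lie in $[0,1]$, and one own entry equals 1. Each scaling divisor is at least 1. A market therefore contributes at most $|\mathcal G|^2\min\{1,bw_{ja}\}$ to the sum of a capacity row, and that sum is at most $|\mathcal G|^2bD\le B$. A choice row has sum at most $|\mathcal G|$.

*(iii)* By concavity,

$$g_e\le\frac{r_a(d_l)\,h}{\max\{1,\,w_ad_lh\}}.$$

If $d_l\le\hat q_a$, this is at most $b\,r_a(\hat q_a)$. Otherwise $\hat q_a=1/w_a$ and $r_a(d_l)\le w_ad_l\,r_a(\hat q_a)$, so it is at most $r_a(\hat q_a)$.

Let $G'_e=b\,r_a(\hat q_a)$, with sum $G'$, and put $G_e=G'_e+G'/N$. Then $G=2G'$ and $G_e\ge G/(2N)$. Finally, $G\le2b|\mathcal G|^2R\le BV^*$ by (6) and $J^*\le2V^*$. ■

**Proof of Theorem 3:** We begin by recording some facts. Both settings satisfy

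$$\theta\le\eta\le\delta,\qquad\delta\eta K\ge\ln H,\qquad\delta\theta K\ge\ln(WB^2),\qquad\eta K\le B^3L,\qquad1/\kappa\le BL.\tag{7}$$

The fourth inequality follows from $\eta K\le1+\ln(3B^2)\ln H/\delta$, with $\ln(3B^2)\le B/10$, $\ln H\le10BL$ and $1/\delta\le B/48$. The starting point satisfies

$$X_f^0\le1,\qquad V(x^0)\le G/B^2,\qquad\sum_f\lambda_f^0\le G/B^2.$$

From the definitions,

$$X^{k+1}=(1-\theta)X^k+\theta Y^k,\qquad Y^k\le2X^k,\qquad(1-\eta X_f^k)\,\eta Y_f^k\le\varphi_f^k\le\eta Y_f^k.\tag{8}$$

Summing the first equation of (4) over $k$, and using $\theta K\ge1$, gives

$$\bar x\le\bar y+x^0.\tag{9}$$

*(i)* We show that $Y_f^k\le2/\kappa$ for every row. For a choice row, $Y_f^k\le2X_f^k\exp(-\kappa X_f^k)\le2/\kappa$.

For $f=(t,j)$, let $s_\tau$ be the part of $X_f^k$ that comes from options of period $\tau\le t$. Every option contributing to $s_\tau$ has $(\tau,j)$ as an own row. Because $h\ge\min\{Z_a,h\}$, we have $X^k_{(\tau,j)}\ge s_1+\dots+s_\tau$. Therefore

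$$Y_f^k\le2\sum_{\tau\le t}s_\tau\exp\big(-\kappa(s_1+\dots+s_\tau)\big)\le2\int_0^\infty\exp(-\kappa s)\,ds=\frac2\kappa.$$

Each option has entry 1 in some row, so $y_e^k\le2/\kappa\le2BL$. By (8) we also have $X_f^k\le2/\kappa$ for all $k$.

*(ii)* Since $\alpha_e^k\pi_e^k=\gamma_e(1-\alpha_e^k)$,

$$y_e^k\pi_e^k=\gamma_e(2\beta_e^kx_e^k-y_e^k)\le\gamma_e(2x_e^k-y_e^k).$$

Recall that $y_e^k$ is known at time $t(e)$. The tower property and (9) give

$$\Pi:=\frac1K\sum_{k<K}E\sum_f\lambda_f^kY_f^k=\frac1K\sum_{k<K}E\sum_ey_e^k\pi_e^k\le V(\bar y)+\frac{2G}{B^2}.\tag{10}$$

By (i), $\Pi\le3BLG$. Next, (4) and (8) imply

$$\lambda_f^{k+1}-\lambda_f^k\le\eta\big(\lambda_f^kY_f^k-\lambda_f^k+\lambda_f^0\big)\le\eta\lambda_f^kY_f^k.\tag{11}$$

Hence

$$E\sum_f\max_{k\le K}\lambda_f^k\le\frac G{B^2}+\eta K\Pi\le4B^4L^2G.$$

Since $\sigma_f=2LB^2\lambda_f^0$, Markov's inequality gives

$$\sum_f\sigma_fP(f\text{ is bad})\le\frac{8B^6L^3G}{H}\le\frac{G}{4B^3L}.$$

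*(iii)* Fix a scenario and a good row, and drop the index $f$. If $X^s\le W$, then (8) gives $(1-\delta/2)\eta Y^s\le\varphi^s\le\delta$. It follows that

$$\ln\frac{\lambda^{s+1}}{\lambda^s}\ge\ln(1+\varphi^s)+\ln(1-\eta)\ge\eta\big((1-\delta)Y^s-(1+\delta)\big).$$

Let $\chi=(1+\delta)/(1-\delta)$. The multiplier stays in $[\lambda^0,H\lambda^0]$. So whenever $k\le K$ and $X^s\le W$ for all $k_0\le s<k$,

$$\sum_{s=k_0}^{k-1}(Y^s-\chi)\le\frac{\ln H}{(1-\delta)\eta}.\tag{12}$$

We claim that $X^k\le W$ for all $k\le K$. In Setting II this was shown in (i). In Setting I we use induction on $k$. Suppose $X^k>\chi$, and let $k_0<k$ be the last earlier index with $X^{k_0}\le\chi$. It exists because $X^0\le1$. By (8),

$$X^{k_0+1}-\chi\le\theta(Y^{k_0}-\chi),\qquad X^{s+1}-X^s\le\theta(Y^s-\chi)\quad(k_0<s<k).$$

Adding these inequalities and applying (12) with $\theta=\eta/\ln H$ gives $X^k\le\chi+1/(1-\delta)\le3$. This proves the claim.

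We may now apply (12) to all $K$ iterations. By (7),

$$(M\bar y)_f\le\chi+\frac{\delta}{1-\delta}\le1+4\delta.$$

*(iv)* Fix a scenario and an option $e$ whose own rows are all good. It has entry 1 in one of them, so the claim above gives $x_e^K\le W$. We have $x_e^{k+1}=x_e^k\big(1+\theta(2\alpha_e^k\beta_e^k-1)\big)$. Using $\ln(1+\theta u)\ge\theta u-\theta^2$ for $|u|\le1$, and then (7),

$$\frac1K\sum_{k<K}2\alpha_e^k\beta_e^k\le1+\theta+\frac{\ln(WB^2)}{\theta K}\le1+2\delta.$$

By (9) and (iii), $(M\bar x)_f\le3$ on good rows. Hence

$$\frac1K\sum_{k<K}(1-\beta_e^k)\le\kappa\sum_{f\in O(e)}(M\bar x)_f\le6L\kappa=\delta.$$

Since $\alpha\le\alpha\beta+(1-\beta)$, the average of $\alpha_e^k$ is at most $\frac12+2\delta$. The function $\pi\mapsto\gamma_e/(\gamma_e+\pi)$ is convex, so $\gamma_e/(\gamma_e+\bar\pi_e)\le\frac12+2\delta$. This implies

$$\bar\pi_e\ge(1-8\delta)\gamma_e.\tag{13}$$

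Now let $x^*$ be feasible for (3). Then $x_e^*\le1$ by Theorem 2(ii). Applying (13) to the options with no bad own row,

$$E\sum_f\bar\lambda_f\ge E\sum_f\bar\lambda_f(Mx^*)_f=E\sum_ex_e^*\bar\pi_e\ge(1-8\delta)V(x^*)-\sum_f\sigma_fP(f\text{ is bad}).$$

By (ii), the last sum is at most $G/B^2$. On the other hand, sum the first inequality of (11) over $k$, and use $\lambda^K\ge\lambda^0$ and (10). This gives

$$E\sum_f\bar\lambda_f\le\Pi+\frac G{B^2}\le V(\bar y)+\frac{3G}{B^2}.$$

Combining the two bounds and taking the supremum over $x^*$ proves (iv). ■

**Proof of Theorem 4:** We use induction on $k$. Accept at level $k$ calls Accept and Hit only at lower levels. Hit at level $k$ makes in addition at most one call to Accept at level $k$.

*Probabilities.* By the induction hypothesis, an option passes level $s<k$ with probability

$$\frac{1-\theta+2\theta\alpha_e^s\beta_e^s}{1+\theta}=\frac{x_e^{s+1}}{(1+\theta)x_e^s}.$$

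If Search did not stop early, its survivors would thus form a Poisson process in which option $e$ has rate $\nu_ex_e^k$. Let $S=\sum_e\nu_ex_e^k$. Search returns "none" with probability $\exp(-S)$, and returns $e$ with probability $(1-\exp(-S))\nu_ex_e^k/S$.

A row passes level $s<k$ with probability $(1+\varphi_f^s)/2$. Unrolling (4) gives

$$\lambda_f^k=\lambda_f^0\sum_{s=0}^ku_s\prod_{s'=s}^{k-1}\frac{1+\varphi_f^{s'}}{2}.$$

One trial of Vote therefore returns 1 with probability $\gamma_e/(G_e+U)$, and returns 0 with probability $\pi_e^k/(G_e+U)$. The trials are independent, so Vote returns 1 with probability $\alpha_e^k$.

In Accept we have $\exp(-S)=\beta_e^k$, so the success probability is $\alpha_e^k\beta_e^k$. In Hit we have $S=2\eta X_f^k$, so the success probability is

$$\big(1-\exp(-2\eta X_f^k)\big)\sum_e\frac{M_{fe}x_e^k}{X_f^k}\,\alpha_e^k\beta_e^k=\varphi_f^k.$$

*Information.* The Search inside Accept$(e,k)$ has weights known at time $t(e)$, and screens only options of periods up to $t(e)$. Vote uses the current scenario only to condition the simulator. The claim follows by induction.

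*Cost.* Consider one Search or Vote at level $k$. Whatever has happened before, a candidate that is about to be screened at level $s$ passes all remaining levels outright with probability at least $2^{-(k-s)}$. This event ends the procedure. The expected number of screenings at level $s$ is therefore at most $2^{k-s}$, and each makes at most one call at that level.

Let $C_k$ be the supremum, over all arguments and scenarios, of the expected number of calls generated by one Accept or Hit at level $k$, counting itself. A Hit and the Accept that it triggers contain two Searches and one Vote. Thus

$$C_k\le2+3\sum_{s<k}2^{k-s}C_s.$$

If $C_s\le2\cdot8^s$ for $s<k$, the right side is at most $2+2(8^k-2^k)\le2\cdot8^k$.

It remains to bound the work that a call does outside its recursive calls. A Search generates at most $2^k$ candidates in expectation. For a Vote, Theorem 2(ii) and (iii) give

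$$\pi_e^k\ge\frac{G_e}{2LB^2}\ge\frac{G}{4LB^2N},\qquad G_e+U\le2^{k+2}G.$$

So a Vote makes at most $2^{k+4}LB^2N$ trials in expectation. Each candidate or trial takes $((k+1)nmTB)^{O(1)}$ steps of its own. These bounds hold for all arguments, so they may be multiplied by the expected number of calls. ■

**Proof of Theorem 5:** Maximum independent set in cubic graphs is APX-complete (Alimonti and Kann, 2000). In particular, its optimum is NP-hard to approximate within some constant factor.

Given a cubic graph, create a resource with supply $3/8$ for each vertex, and one with supply $5/8$ for each edge. Each vertex has two products.

- The first is sold in period 1. It uses one unit of the vertex resource and of each incident edge resource. Its demand is $(1-p)^+Z$, with $Z$ uniform on $[0,2]$ and independent across vertices.
- The second is sold in period 2. It uses one unit of the vertex resource, and has demand $1/8$ at the fixed fare $p^*=97/128$.

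Then $L=4$, $\Delta=5/3$ and $\rho^2=1/3$.

Suppose the first product has expected demand $d=1-p$ and booking limit $x\le3/8$. Its expected sales are $s(x,d)=x-x^2/(4d)$ if $x<2d$, and $d$ otherwise. With optimal sales in period 2, the vertex earns $p^*/8+F(x,d)$, where

$$F(x,d)=(1-d)\,s(x,d)-p^*\big(s(x,d)-s(\tfrac14,d)\big)^+.$$

For $\frac14\le x\le2d$, direct calculation gives

$$d\Big(F(x,d)-\frac9{64}\Big)=\Big(x-\frac14\Big)\Big(\frac{31}{128}-d\Big)\Big(d-\frac x4-\frac1{16}\Big)-\frac14\Big(d-\frac14\Big)^2.\tag{14}$$

Write $d=(32+u)/128$. The right side of (14), multiplied by $128^2$, behaves as follows.

- At $x=1/4$ it is $-u^2/4$, whose maximum is 0.
- At $x=5/16$ it is $-(5u^2+15u+14)/16$, which is always negative.
- At $x=3/8$ it is $-(3u^2+13u+12)/8$, which is positive at $u=-2$. There $x\le2d$ holds.

If $d<5/32$, then $F\le d(1-d)<9/64$. For fixed $d$, the function $F$ is non-decreasing in $x$ up to $1/4$ and monotone beyond it. Hence $F\le9/64$ whenever $x\le5/16$, with equality at $x=d=1/4$. Moreover, the constant $\Gamma=\max F-9/64$ is positive.

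An edge resource restricts the limits of its endpoints to a sum of $5/8$. So the vertices with $F>9/64$ form an independent set. Conversely, the vertices of any independent set can all attain $\max F$ while the others use $x=d=1/4$.

For a graph with $k$ vertices and independence number $I$, the optimal revenue is therefore $k(9/64+p^*/8)+\Gamma I$. Since $I\ge k/4$, a relative error $\varepsilon_0$ in this value determines $I$ with relative error $O(\varepsilon_0)$. ■

**Proof of Theorem 6:** *(i)* Replace each ladder by the constant rate $Z_a^{-1}\int_0^{Z_a}q_a$ on $(0,Z_a]$, and close the market if $Z_a=0$. Sales are unchanged and the booking limit does not increase. By Jensen's inequality, revenue does not decrease.

*(ii)* Omit the markets with request probability 0. For the others, let $\bar\mu_a$ be the request probability, let $Z_a$ be the request indicator divided by $\bar\mu_a$, and let $r_a$ be linear. Then $1+\rho^2\le1/\mu_{\min}$ and $\Delta\le T$. Every accept-or-reject policy is feasible for (1), so it earns at most $J^*$.

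Run the policy of Theorem 1 on a virtual copy of the supply, and let $s_t\in[0,1]$ be its sales in period $t$. Mark the request of period $t$ independently with probability $(1-\varepsilon)s_t$. Accept a marked request if its resources are available.

Condition on the scenario and on all $s_t$. The number of marks on resource $j$ is a sum of independent indicators with mean at most $(1-\varepsilon)c_j$. By the Chernoff bound, the marks before any given period reach $c_j$ with probability at most $\exp(-\varepsilon^2c_j/2)\le\varepsilon/L$. A marked request is thus accepted with probability at least $1-\varepsilon$. The expected revenue is at least $(1-\varepsilon)^3J^*\ge(1-3\varepsilon)J^*$, and the running time follows from (2). ■
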